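\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\boldsymbol{E}}
\newcommand{\Prob}{\boldsymbol{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{What does the idling scheme change? -- A short proof of the age ordering for bufferless sleep-wake servers under the N-policy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu, Wu, Huang, and Sun compared three rules for sending a bufferless server to sleep: Conditional Sleep (CS), Bernoulli Sleep (BS), and Hysteresis Time (HT). For one Poisson source, the N-policy, and equal sleeping probabilities, they proved that the rules share the same energy consumption rate and Peak Age of Information, while the Age of Information (AoI) is ordered as CS $\leq$ BS $\leq$ HT. We give a short, self-contained proof that needs no transforms. Under all three rules, a service cycle has length $X+SZ$, where $X$ is its length without sleep, $S$ indicates sleep, and $Z$ is an independent delay. Squaring this identity reduces the ordering to the sign of one covariance. The proof assumes only finite means for the service and setup times. It works for any number of sources, with sleeping probabilities matched source by source, and for any distribution of the CS threshold. We also recover the original closed-form expressions for the N-policy.
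\end{abstract}

\section{Introduction}

\subsection{Motivations}

A server that sleeps saves energy, but its users wait longer for updates. The age of a user's information is the time since the newest packet delivered to that user was generated. Its time average is the Age of Information (AoI) \cite{kaul}, and the average of its peaks is the Peak Age of Information (PAoI) \cite{costa}.

Xu \emph{et al.} \cite{xu} studied how these metrics depend on the rule that sends a bufferless server to sleep. The server may sleep after a quiet interval (HT), after a coin toss (BS), or after a short service (CS). Under the N-policy, it wakes at the $N$th arrival. Their main results are closed-form expressions for this system \cite[Theorem~1]{xu} and a comparison deduced from them \cite[Theorem~3]{xu}. The comparison says that, for one source and a common sleeping probability, energy and PAoI do not depend on the rule, while AoI is ordered as CS $\leq$ BS $\leq$ HT.

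Their proof derives a Laplace--Stieltjes transform (LST) of the cycle length for each rule and solves a system of transform equations for the time between services of one source. It imports an age formula and a waiting time lemma from earlier papers. It then subtracts the second moments given by the transforms and applies a correlation inequality. This raises two questions:
\begin{itemize}
\item Is there one reason for both inequalities that is visible without computing the second moments?
\item Does the ordering hold for several sources, as the numerical results of \cite{xu} suggest?
\end{itemize}

\subsection{Key Contributions}

We answer both questions for the bufferless system with Poisson sources, the N-policy, and service and setup times of finite mean.
\begin{itemize}
\item \emph{One identity for three schemes:} The server can fall asleep only before the first arrival that follows a service. How long before has no effect on when the next service starts. Each cycle therefore has length $X+SZ$, and the scheme affects only the sleep indicator $S$. Both inequalities follow from the sign of the covariance of $S$ and $X$.
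\item \emph{A direct age formula:} We integrate a user's age over one service cycle, whichever source is served in it. This gives the AoI from the first two moments of a single cycle, without transform equations or imported queueing results.
\item \emph{Greater generality from the same proof:} With sleeping probabilities matched source by source, the ordering holds for any number of sources and any CS threshold distribution. The AoI gaps are the same for all users.
\end{itemize}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} gives the model. Section~\ref{sec:analysis} contains the cycle identity and the two theorems, whose proofs are completed in the appendices. Sections~\ref{sec:opt} and~\ref{sec:num} give a corollary and a numerical check, and Section~\ref{sec:end} concludes.

\section{Related Work\label{sec:related}}

\subsection{Sleep-wake Strategies}

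Hysteresis times and the N-policy were studied with delay as the objective by Guo \emph{et al.} \cite{guo}. Our model, the CS scheme, and the division of time into service cycles come from \cite{xu}. So do the renewal-reward treatment of energy and the observation that the schemes differ only through a second moment. The sign we need for CS is an elementary case of Chebyshev's association inequality, which \cite{xu} takes from \cite{lehmann}. Later studies of age and energy treat wake-up control \cite{huang,gong} and discontinuous reception \cite{lin}. We know of no proof of the ordering other than the single-source proof in \cite{xu}.

\subsection{Information Freshness in Queueing Systems}

Computing AoI from areas under the age curve goes back to Kaul \emph{et al.} \cite{kaul}. Looking backward to the last update is also standard (see, e.g., \cite{yates}), and we combine it with the usual proof of Wald's identity. Multi-source M/G/1/1 queues without sleep are analyzed in \cite{chen,moltafet}.

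The age formula and the waiting time lemma used in \cite{xu} come from \cite{vacation} and \cite{priority}, respectively. Those papers also split a cycle at the arrival that fills the buffer. In the vacation model of \cite{vacation} the two pieces are dependent, and its authors note that this prevents the split from giving the AoI. Under the N-policy, the dependence passes through a single indicator, and our proof rests on this fact.

\section{System Model\label{sec:model}}

We use the model of \cite{xu}. The LST of a nonnegative variable $T$ is $T^{*}(s)=\E[e^{-sT}]$.

\subsection{Queueing System}

There are $k$ independent Poisson sources with rates $\lambda_i>0$. Put $\lambda=\sum_i\lambda_i$ and $p_i=\lambda_i/\lambda$. A packet from source $i$ needs a service time $H_i$ of finite mean and is then delivered to user $i$. There is one server, and packets that arrive during a service are lost. All service times, setup times, hysteresis times, thresholds, and coins are drawn afresh, independently of one another and of the arrivals.

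\subsection{Idling Schemes}

An idling server starts work as soon as a packet arrives. After a service for source $i$, one of the following rules applies.
\begin{itemize}
\item \emph{HT:} The server idles, and it falls asleep if nothing arrives within a random time $D_i$.
\item \emph{BS:} With probability $\theta_i$ the server sleeps at once. Otherwise it idles until the next arrival.
\item \emph{CS:} The server sleeps at once if the service just completed was shorter than a random threshold $B_i$. Otherwise it idles until the next arrival.
\end{itemize}
The variables $D_i$ and $B_i$ may have any distribution on $[0,\infty]$. In the theorems of \cite{xu}, $B_i$ is exponential with rate $b_i$.

\subsection{Wakeup Scheme}

We use the N-policy throughout, with an integer $N\geq1$. The $N$th arrival of a sleeping period triggers a setup time $U$ of finite mean. When the setup ends, the most recent packet enters service and the older ones are discarded.

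\subsection{Information Freshness and Energy Metrics}

Let $\Delta_i(t)$ be the age of user $i$ in the stationary system. The AoI $\E[\Delta_i]$ is its long-run time average. The PAoI $\E[A_i]$ is the long-run average of its values just before deliveries to user $i$. The server draws power $P_B$, $P_{ID}$, $P_{SL}$, or $P_{ST}$ while serving, idling, sleeping, or setting up, and $\E[P]$ is its long-run average power. A superscript names the scheme when needed. Second moments and the AoI may be infinite, and we set $0\cdot\infty=0$.

\section{Queueing Analysis\label{sec:analysis}}

\subsection{A Common Cycle for the Idling Schemes\label{sec:cycle}}

A \emph{cycle} runs from one start of service to the next. Let $V$ be its length, $J$ the source served, and $H$ the service time. We write $\E_i$ and $\Cov_i$ for expectation and covariance given $J=i$.

Each scheme sets a timer $D\in[0,\infty]$ when the service ends, and the server sleeps if the timer expires before the next arrival. HT takes $D=D_J$. BS and CS take $D=0$ when they choose to sleep and $D=\infty$ otherwise. More generally, a \emph{timer scheme} is any rule that draws $D$ from a distribution depending only on the current $(J,H)$.

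Arrivals during service are lost, so we may give each cycle its own Poisson stream of rate $\lambda$, started when the service ends. We also give it its own setup time $U$, used or not. The source of a packet plays no role before its service starts, so we may draw $J$ at that instant, with $\Prob(J=i)=p_i$, independently of the past. The cycles are thus independent and identically distributed (i.i.d.). Indexing them by all integers gives the stationary system.

Let $L$ be the time from the end of service to the first arrival of the stream. Let $Z$ be the time from that arrival to the $N$th one, plus $U$. Put
\[
X=H+L,\qquad S=\ind\{D<L\}.
\]
If $S=0$, the next service starts at the first arrival. If $S=1$, the server is asleep before the first arrival, so the next service starts $Z$ later. Hence
\begin{equation}
\boxed{V=X+SZ.}\label{eq:cycle}
\end{equation}
The delay $Z$ is built from $U$ and the gaps after the first arrival, so it is independent of $(J,H,D,L)$. Its mean is $z=(N-1)/\lambda+\E[U]$.

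Write $\theta_i=\E_i[S]$ for the sleeping probabilities and $\bar\theta=\sum_i p_i\theta_i$. Taking the mean of \eqref{eq:cycle} and of its square gives
\begin{align}
v_i&:=\E_i[V]=\E[H_i]+\frac1\lambda+\theta_i z,\qquad v:=\E[V]=\sum_{i=1}^k p_iv_i,\label{eq:mean}\\
\E[V^2]&=\E[X^2]+\bar\theta\,\E[Z^2]+2z\,\E[SX].\label{eq:square}
\end{align}
Once the $\theta_i$ are fixed, only the term $\E[SX]$ depends on the scheme.

\subsection{Closed-form Expressions}

\begin{thm}\label{thm:formulas}
Consider the system of Section~\ref{sec:model} under HT, BS, CS, or any other timer scheme. Put $g=\bar\theta\,(1-U^{*}(\lambda))/\lambda$.

(a) The energy consumption rate, PAoI, and AoI are
\begin{align}
\E[P]&=\frac1v\Big[P_B\E[H]+\frac{1-\bar\theta}{\lambda}P_{ID}+\bar\theta\Big(\frac N\lambda P_{SL}+\E[U]P_{ST}\Big)\Big],\label{eq:power}\\
\E[A_i]&=\frac{v}{p_i}+g+\E[H_i],\label{eq:peak}\\
\E[\Delta_i]&=\E[A_i]-v_i+\frac{\E[V^2]}{2v}.\label{eq:age}
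\end{align}

(b) Let $I_{ii}$ be the time between consecutive starts of service for source $i$. Put $V_i^{*}(s)=\E_i[e^{-sV}]$ and $q=\lambda/(\lambda+s)$. Then
\begin{gather}
\E[\Delta_i]=\frac{\E[I_{ii}^2]}{2\E[I_{ii}]}+g+\E[H_i],\qquad
I_{ii}^{*}(s)=\frac{p_iV_i^{*}(s)}{1-\sum_{l\neq i}p_lV_l^{*}(s)},\label{eq:old}\\
V_i^{*}(s)=\big[H_i^{*}(s)-\phi_i(s)\big]q+\phi_i(s)\,q^N U^{*}(s),\label{eq:lst}
\end{gather}
where $\phi_i(s)=\E_i[e^{-sH-(s+\lambda)D}]$. This function equals $H_i^{*}(s)D_i^{*}(s+\lambda)$ under HT, $\theta_iH_i^{*}(s)$ under BS, and $H_i^{*}(s+b_i)$ under CS with exponential thresholds.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:formulas}.
\end{IEEEproof}

After substituting \eqref{eq:mean}, Equations \eqref{eq:power}, \eqref{eq:peak}, \eqref{eq:old}, and \eqref{eq:lst} are the statement of \cite[Theorem~1]{xu}. Part (b) serves only to recover that statement in its original form. The comparison below does not use it.

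\subsection{Idling Scheme Comparison}

\begin{thm}\label{thm:order}
In the system of Section~\ref{sec:model}, with any $k\geq1$, suppose that $\theta_l^{CS}=\theta_l^{BS}=\theta_l^{HT}$ for every source $l$. Then $\E[P^{CS}]=\E[P^{BS}]=\E[P^{HT}]$, and every user $i$ has
\[
\E[A_i^{CS}]=\E[A_i^{BS}]=\E[A_i^{HT}],\qquad
\E[\Delta_i^{CS}]\leq\E[\Delta_i^{BS}]\leq\E[\Delta_i^{HT}].
\]
More precisely, for each of the three schemes $Y$,
\begin{equation}
\E[\Delta_i^{Y}]=\E[\Delta_i^{BS}]+\frac zv\sum_{l=1}^k p_l\Cov_l^{Y}(S,X).\label{eq:gap}
\end{equation}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:order}.
\end{IEEEproof}

The case $k=1$ with an exponential threshold is \cite[Theorem~3]{xu}. In words, the three schemes add the same delay $Z$ equally often and differ in which cycles receive it. CS favors cycles that are short because $H$ is small. BS chooses without regard to $H$ or $L$. HT favors cycles that are already long because $L$ is large.

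\section{Optimal Selection of the Idling Scheme\label{sec:opt}}

The same identity shows which timer scheme is best. The argument is that of the Neyman--Pearson lemma, and the conclusion parallels the rule of Sun \emph{et al.} \cite{sun} that a sampler should wait after short services.

\begin{cor}\label{cor:best}
Fix $N$ and $\theta_1,\dots,\theta_k\in(0,1)$, and choose $\beta_l$ with $\Prob(H_l<\beta_l)\leq\theta_l\leq\Prob(H_l\leq\beta_l)$. Consider the scheme with $D=0$ if $H<\beta_J$ and $D=\infty$ if $H>\beta_J$, with ties randomized between these two values to give sleeping probabilities $\theta_l$. It minimizes every user's AoI among timer schemes with these sleeping probabilities.
\end{cor}
\begin{IEEEproof}
By \eqref{eq:square}, \eqref{eq:peak}, and \eqref{eq:age}, it suffices to minimize each $\E_l[SX]$. Since $L$ is independent of $(J,D)$ and $\E[L\mid L>d]=d+1/\lambda$, we have $\E_l[SL]\geq\theta_l/\lambda$. Since $S(H-\beta_l)\geq\min(H-\beta_l,0)$, we have $\E_l[SH]\geq\theta_l\beta_l+\E[\min(H_l-\beta_l,0)]$. The stated scheme attains both bounds.
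\end{IEEEproof}

This explains the advantage of a constant threshold over an exponential one that is observed numerically in \cite[Appendix~H]{xu}.

\section{Numerical Check\label{sec:num}}

Equation \eqref{eq:gap} says that the AoI gaps do not depend on the user. Indeed, in the exact columns of \cite[Table~III]{xu}, HT exceeds BS by $0.0431$ and BS exceeds CS by $1.0052$ for all four users, up to rounding.

That example has rates $(0.75,1.75,2.75,3.75)$, sleeping probabilities $(0.3,0.4,0.4,0.3)$, and $\E[U]=5$. The service times are gamma with shapes $(\alpha_l)=(0.3,0.4,0.3,0.4)$ and means $1/\alpha_l$. The caption lists $N=3$, but the tabulated energy and PAoI correspond to $N=1$, which we use. Then $z=5$ and $v=4.6852$. The covariance in \eqref{eq:gap} is $-\theta_l\ln\theta_l/\lambda$ for a constant hysteresis time and $-\theta_l(1-\theta_l^{1/\alpha_l})/\alpha_l$ for an exponential threshold. The weighted sums are $0.04043$ and $-0.94189$, and multiplying by $z/v$ reproduces both gaps.

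\section{Conclusion and Future Research\label{sec:end}}

In the bufferless Poisson system under the N-policy, sleep adds an independent delay to a service cycle. With the sleeping probabilities fixed, a timer scheme affects the AoI only through the covariance between the decision to sleep and the undelayed cycle length. This proves the ordering of \cite{xu} and extends it to several sources. We have not treated the single-sleep and multiple-sleep wakeup schemes of \cite{xu}. There the delay can depend on when the server fell asleep, so the independence used in \eqref{eq:square} would need a replacement.

\appendices

\section{Proof of Theorem~\ref{thm:formulas}\label{app:formulas}}

We use the ergodic theorem in the following form: for a nonnegative measurable function of a two-sided i.i.d.\ sequence, the average over the first $n$ shifts converges almost surely to its expectation, finite or not. In particular, $n$ cycles take time $nv+o(n)$. The time average of the power or of the age is therefore its expected integral over one cycle, divided by $v$. Likewise, the PAoI of user $i$ is the expected peak in a cycle with $J=i$.

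\subsection{Energy Consumption Rate and Waiting Time}

For any $T\in[0,\infty]$ independent of $L$,
\begin{equation}
\E[\min(T,L)]=\E\Big[\int_0^Te^{-\lambda t}dt\Big]=\frac{1-\E[e^{-\lambda T}]}{\lambda}=\frac{\Prob(L\leq T)}{\lambda}.\label{eq:min}
\end{equation}
The idle time of a cycle is $\min(D,L)$, so its mean is $(1-\bar\theta)/\lambda$. Service and setup take mean times $\E[H]$ and $\bar\theta\E[U]$. By \eqref{eq:mean}, this leaves $\bar\theta N/\lambda$ for sleep, which proves \eqref{eq:power}.

Let $G$ be the waiting time of the packet that enters service at the \emph{end} of the cycle. It is determined by that cycle, and it is zero if $S=0$. Given $S=1$, we have $G>t$ exactly when $U>t$ and nothing arrives in the last $t$ time units of the setup. This has probability $\Prob(U>t)e^{-\lambda t}=\Prob(\min(U,L)>t)$. Thus \eqref{eq:min} gives $\E[G]=g$.

\subsection{Information Freshness}

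Fix a user $i$ and a current cycle. Let a superscript $(m)$ mark the $m$th cycle before it, and let $K$ be the least $m\geq1$ with $J^{(m)}=i$. Packets are served in the order of their generation, so the age of user $i$ at the start of the current cycle is
\begin{equation}
a=V^{(1)}+\dots+V^{(K)}+G^{(K+1)}.\label{eq:start}
\end{equation}
The event $\{K\geq m\}$ has probability $(1-p_i)^{m-1}$ and is independent of $V^{(m)}$. The event $\{K=m\}$ is independent of $G^{(m+1)}$. Summing over $m$ gives
\[
\E[a]=\frac{v}{p_i}+g.
\]
The pair $(a,G^{(1)})$ depends only on earlier cycles, so it is independent of the current one. If $J=i$, the peak is $a+H$, which proves \eqref{eq:peak}.

The packet now in service has waited $G^{(1)}$. At time $t\in[0,V)$ into the cycle, the age of user $i$ is therefore
\begin{equation}
a+t-(a-G^{(1)})\,\ind\{J=i,\ t\geq H\}.\label{eq:path}
\end{equation}
Since $\E[a-G^{(1)}]=v/p_i$, its expected integral over the cycle is
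\[
\E[a]\,v+\frac{\E[V^2]}{2}-\frac{v}{p_i}\cdot p_i\big(v_i-\E[H_i]\big).
\]
Dividing by $v$ gives \eqref{eq:age} and completes part (a).

\subsection{Transform Expressions}

In \eqref{eq:start} and \eqref{eq:path}, replace every $G$ and the delivery instant $H$ by zero, keeping the cycle lengths. The resulting process is the time since the latest start of service for source $i$. By the calculation just made, its time average is $\E[\Delta_i]-g-\E[H_i]$. Its graph also consists of i.i.d.\ triangles with base $I_{ii}$ and area $I_{ii}^2/2$, which begin at long-run rate $p_i/v>0$. Its time average is thus $\E[I_{ii}^2]/(2\E[I_{ii}])$, which proves the first formula in \eqref{eq:old}.

The interval $I_{ii}$ consists of one cycle of source $i$ and the $m\geq0$ cycles of other sources that precede the next draw of $i$. Hence
\[
I_{ii}^{*}(s)=V_i^{*}(s)\sum_{m\geq0}\Big(\sum_{l\neq i}p_lV_l^{*}(s)\Big)^m p_i,
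\]
which is the second formula.

Finally, $\int_D^\infty\lambda e^{-(s+\lambda)t}dt=qe^{-(s+\lambda)D}$ gives $\E_i[Se^{-sX}]=q\phi_i(s)$. By \eqref{eq:cycle},
\[
V_i^{*}(s)=\E_i[(1-S)e^{-sX}]+\E_i[Se^{-sX}]\,Z^{*}(s).
\]
Substituting $\E_i[e^{-sX}]=qH_i^{*}(s)$ and $Z^{*}(s)=q^{N-1}U^{*}(s)$ yields \eqref{eq:lst}. The three values of $\phi_i$ follow from the three definitions of $D$, using $\Prob(B_i>h)=e^{-b_ih}$ for CS. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:order}\label{app:order}}

The quantities $v_i$, $v$, and $g$ depend on the scheme only through the $\theta_l$. By \eqref{eq:power} and \eqref{eq:peak}, so do the energy consumption rate and the PAoI. The law of $(J,X,Z)$ does not depend on the scheme at all. By \eqref{eq:square} and \eqref{eq:age}, the only part of the AoI that can vary is
\[
\frac zv\,\E[SX]=\frac zv\sum_{l=1}^kp_l\big(\theta_l\E_l[X]+\Cov_l(S,X)\big).
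\]
Condition on $J=l$, and recall that $X=H+L$.
\begin{itemize}
\item Under BS, $S$ is independent of $X$. The covariance is zero, which proves \eqref{eq:gap}.
\item Under CS, $S=\ind\{H<B_l\}$ is independent of $L$. Conditioning $H$ to lie below a fixed number cannot raise its mean. Averaging over the independent threshold $B_l$ gives $\E_l[SH]\leq\theta_l\E[H_l]$, so the covariance is at most zero.
\item Under HT, $S=\ind\{L>D_l\}$ is independent of $H$. Conditioning $L$ to lie above a fixed number cannot lower its mean. Averaging over the independent time $D_l$ gives $\E_l[SL]\geq\theta_l\E[L]$, so the covariance is at least zero.
\end{itemize}
Since $z\geq0$, the ordering follows from \eqref{eq:gap}. \hfill$\blacksquare$

\end{document}
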